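# MINIMAL DECISION DOMAINS OF EVERY ORDER IN SAFE POLICY OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Constrained trust-region updates are often computed in the span of the natural reward and cost gradients. Recent work shows that, along a regular solution branch, this restriction loses $O(\delta^{3/2})$ in surrogate reward, where $\delta$ is the trust-region budget. We determine which directions, and how many, are needed for every higher order. For each $k$, away from Pareto-stationary policies, we identify the unique smallest subspace that preserves all nonlinear reward–constraint trade-offs up to $O(\delta^{k+1/2})$. With the constraints enforced exactly, the same subspace comes within $O(\delta^{k+1/2})$ of the global optimum. This holds whenever the tangent problem is strictly feasible and its trust region binds, without independent constraint gradients or strict complementarity. If the subspace may depend on $\delta$, the worst-case dimension for analytic surrogates with $m$ constraints is exactly $\binom{m+k}{m}+\binom{m+k-1}{m}$ for $k\ge2$. With one constraint, five directions give $O(\delta^{5/2})$, while no four directions improve on $\delta^{3/2}$ in the worst case.

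## 1 INTRODUCTION

Safe reinforcement learning maximizes return subject to limits on expected costs (Altman, 1999). Trust-region methods such as CPO linearize the reward and cost surrogates and solve the resulting problem in a Fisher ball (Achiam et al., 2017). With $m$ constraints, the step can be taken in the span $\mathcal S_m$ of $m+1$ natural gradients. The surrogates are nonlinear, however, and their optimizer generally lies outside this span.

Anonymous (2026) quantify the loss. They show that $\mathcal S_m$ is the smallest subspace preserving all linearized scores. Along a regular local branch, they then show that restricting to $\mathcal S_m$ moves the step by $O(\delta)$ and costs $O(\delta^{3/2})$ in reward. That analysis covers the first correction, and it assumes independent active gradients, positive multipliers and a stable active set.

This leaves a basic question: *for a prescribed finite-step accuracy, which directions must a decision domain contain, and how small can it be?*

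We answer it through the map that sends a vector of reward and cost weights to its optimal step. The loss of a subspace is, up to explicit factors, the squared distance from these steps to the subspace. The Taylor coefficients of the map therefore determine the smallest domains. At a known radius the weights lie on a hypersurface, which allows a further reduction.

Our contributions are:

- **The smallest domain of every order.** We construct subspaces $\mathcal U_1\subseteq\mathcal U_2\subseteq\cdots$, where $\mathcal U_1$ corresponds to $\mathcal S_m$. A fixed subspace preserves the nonlinear trade-offs up to $O(\delta^{k+1/2})$ if and only if it contains $\mathcal U_k$. We compute the leading error and the generic dimension.
- **Leakage at every order under weaker assumptions.** On $\mathcal U_k$, the constrained optimizer is within $O(\delta^{(k+1)/2})$ of the global optimizer, and its reward gap is $O(\delta^{k+1/2})$. Multipliers may be nonunique, and active constraints may have zero multipliers. The leakage theorem of Anonymous (2026) is the regular case with $k=1$.
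- **The optimal dimension at a given radius.** For analytic surrogates we give upper and lower bounds with the same dimension thresholds and with constants independent of $k$. The lower bound applies to every subspace, however it is computed.

## 2 BACKGROUND

Let $d\in\mathbb R^p$ be a displacement from the current policy parameters. Write $\widehat L_R(d)$ for the reward-loss surrogate and $\widehat C_1(d),\dots,\widehat C_m(d)$ for the constraint residuals, with $m\ge1$. Their gradients at zero are $g,b_1,\dots,b_m$, and $c_i=\widehat C_i(0)$. Given a Fisher matrix $H\succ0$, the update minimizes $\widehat L_R$ subject to $\widehat C_i\le0$ and $\frac12d^\top Hd\le\delta$.

Set $x=H^{1/2}d$, $r=\sqrt{2\delta}$ and $q=m+1$. The trust region becomes the Euclidean ball $B_r$. Collect the score increments in $F=(F_0,\dots,F_m)$:

$$F_0(x)=\widehat L_R(H^{-1/2}x)-\widehat L_R(0),\qquad F_i(x)=\widehat C_i(H^{-1/2}x)-c_i. \tag{1}$$

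Let $J(x)=[\nabla F_0(x),\dots,\nabla F_m(x)]$ and $M=J(0)=[a,h_1,\dots,h_m]$. Put $\mathcal U=\operatorname{range}M$, so that $\mathcal S_m=H^{-1/2}\mathcal U$. Throughout, $r<\varrho$ and, for some $L>0$,

$$\|J(x)-J(x')\|\le L\|x-x'\|\qquad(x,x'\in B_\varrho). \tag{2}$$

Matrix norms are operator norms. For a linear subspace $V$, the orthogonal projectors onto $V$ and $V^\perp$ are $P_V$ and $P_V^\perp$.

Following Anonymous (2026), scale the residuals as $c_i=r\bar c_i$. The update restricted to $V$ is

$$\min_{x\in V\cap B_r}F_0(x)\quad\text{s.t.}\quad r\bar c_i+F_i(x)\le0,\quad i=1,\dots,m. \tag{3}$$

The *gap* $\Gamma(V,r)$ is its optimal value minus the optimal value for $V=\mathbb R^p$. An infeasible problem has value $+\infty$. The tangent problem is

$$\min_{\|u\|\le1}a^\top u\quad\text{s.t.}\quad\bar c_i+h_i^\top u\le0,\quad i=1,\dots,m. \tag{4}$$

At a solution $u_0$ with active set $I$, the KKT multipliers $(\lambda,\nu)$ satisfy $a+\sum_i\lambda_ih_i+\nu u_0=0$. The condition LICQ means that $\{u_0\}\cup\{h_i:i\in I\}$ is linearly independent. We call $\bar c$ *regular* if LICQ holds, $\nu>0$, and $\lambda_i>0$ for all $i\in I$.

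Write $\widetilde G_y=\sum_{i=0}^my_i\nabla^2F_i(0)$. For regular $\bar c$ and $F\in C^3$, Proposition 2 of Anonymous (2026) states that the full and restricted local branches satisfy

$$x_F-x_{\mathcal U}=-\frac{r^2}{\nu}\ell_\perp+O(r^3),\qquad F_0(x_{\mathcal U})-F_0(x_F)=\frac{r^3}{2\nu}\|\ell_\perp\|^2+O(r^4), \tag{5}$$

where $\ell_\perp=P_{\mathcal U}^\perp\widetilde G_{(1,\lambda)}u_0$.

## 3 METHODOLOGY

Section 3.1 identifies the smallest domain of each order. Section 3.2 treats the update with exact constraints. Section 3.3 finds the optimal dimension when the domain may depend on the radius. The proofs are in Appendix A.

### 3.1 Minimal Fisher decision domains

For small $y\in\mathbb R^q$, the map $x\mapsto-J(x)y$ is a contraction of $B_\varrho$. Its fixed point defines the *response map*

$$X(y)=-J(X(y))\,y. \tag{6}$$

Let $k\ge1$ and $F\in C^{k+2}$. The implicit function theorem gives $J\circ X\in C^{k+1}$ near zero. Expanding this factor in Eq. (6) yields

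$$X(y)=X_1(y)+\dots+X_{k+1}(y)+O(\|y\|^{k+2}), \tag{7}$$

where $X_j$ is a homogeneous polynomial of degree $j$. The first terms are $X_1(y)=-My$ and $X_2(y)=\widetilde G_yMy$. For quadratic $F$, we have $X_j(y)=(-1)^j\widetilde G_y^{\,j-1}My$ for all $j$. Define

$$\mathcal U_k=\operatorname{span}\{X_j(y):1\le j\le k,\ y\in\mathbb R^q\}. \tag{8}$$

This is the span of the coefficients of $X_1,\dots,X_k$. It depends on neither the radius nor the cost budgets, and $\mathcal U_1=\mathcal U$.

To measure what a subspace loses, fix $K=\mathbb R^q$ or $K=\mathbb R^q_+$, with Euclidean projection $\Pi_K$, and set

$$E(V,r)=\max_{x\in B_r}\ \min_{v\in V\cap B_r}\big\|\Pi_K\big(F(v)-F(x)\big)\big\|,\qquad \sigma=\min_{w\in K,\ \|w\|=1}\|Mw\|. \tag{9}$$

For $K=\mathbb R^q$, the error $E$ is the Hausdorff distance between the full and restricted nonlinear score images. In this case $\sigma>0$ means that the gradients are independent.

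For $K=\mathbb R^q_+$, only increases in reward loss or cost count. Then $\sigma>0$ means that no convex combination of the gradients vanishes, that is, the policy is not Pareto stationary. All statements hold for both choices of $K$.

**Proposition 1 (Unique smallest domain of order $k$).** *Let $F\in C^{k+2}$ and $\sigma>0$. For a fixed subspace $V$, the following are equivalent as $r\downarrow0$:*

*(a) $\mathcal U_k\subseteq V$;*

*(b) $E(V,r)=O(r^{2k+1})$;*

*(c) $E(V,r)=o(r^{2k-1})$.*

*When they hold,*

$$E(V,r)=r^{2k+1}\max_{w\in K,\ \|w\|=1}\frac{\|P_V^\perp X_{k+1}(w)\|^2}{2\|Mw\|^{2k+1}}+O(r^{2k+2}). \tag{10}$$

*Moreover, $\dim\mathcal U_k\le D_k:=\binom{m+1+k}{k}-1$. If $p\ge D_k$, equality holds for almost every quadratic $F$.*

Thus $\mathcal U_k$ has error $O(\delta^{k+1/2})$, and a subspace that omits any part of it has error at least of order $\delta^{k-1/2}$. The proof also gives explicit bounds.

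**Corollary 1 (Finite-radius comparator).** *Let $\sigma>0$ and $\kappa:=Lr/\sigma\le1/5$. Then*

$$E(\mathcal U_k,r)\le\sigma r\Big(\frac{\kappa}{1-\kappa}\Big)^{2k} \tag{11}$$

*holds for $k=1$ under Eq. (2) alone, and for every $k$ if $F$ is quadratic.*

In particular, every full-space step has a comparator in $\mathcal S_m$ that is worse by at most $O(\delta^{3/2})$ in the reward and in every constraint. The comparator of Anonymous (2026, Corollary 2) has error $O(\delta)$, although it does not need $\sigma>0$. Section 4.2 shows that the improvement can fail when $\sigma=0$.

### 3.2 Constrained leakage without active-set regularity

The comparator in Eq. (9) may exceed a cost budget slightly. We now enforce the budgets exactly. In place of $\sigma>0$, we impose two conditions on the tangent problem:

- **(S)** Some $\bar u$ with $\|\bar u\|<1$ satisfies $\bar c_i+h_i^\top\bar u<0$ for all $i$.
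- **(B)** Removing the ball constraint strictly lowers the optimal value of Eq. (4).

By (B), every tangent solution has norm one, so the solution $u_0$ is unique. By (S), its multiplier set $\Lambda$ is a nonempty compact polytope. Every $\mu=(\lambda,\nu)\in\Lambda$ has $\nu>0$, since $\nu=0$ would certify that $u_0$ is optimal without the ball.

**Proposition 2 (Leakage of order $k$).** *Let $F\in C^{k+2}$, assume (S) and (B), and let $V\supseteq\mathcal U_k$. Define*

$$\ell_V(\mu)=P_V^\perp X_{k+1}\Big(\frac{(1,\lambda)}{\nu}\Big),\qquad \gamma_V(\mu)=\frac\nu2\|\ell_V(\mu)\|^2. \tag{12}$$

*For small $r$, Eq. (3) has unique global minimizers $x_V$ on $V$ and $x_F$ on $\mathbb R^p$. They satisfy $\|x_F-x_V\|=O(r^{k+1})$ and*

$$\min_\Lambda\gamma_V-O(r)\ \le\ \frac{\Gamma(V,r)}{r^{2k+1}}\ \le\ \max_\Lambda\gamma_V+O(r). \tag{13}$$

*If $\ell_V$ vanishes on $\Lambda$, then $\Gamma(V,r)=O(r^{2k+3})$. If LICQ holds, so that $\Lambda=\{\mu\}$, then*

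$$x_F-x_V=r^{k+1}\ell_V(\mu)+O(r^{k+2}). \tag{14}$$

A regular budget satisfies both conditions. LICQ provides a direction that decreases all active constraints, which gives (S). If (B) failed, linear programming duality would give a second multiplier with $\nu=0$.

For $k=1$ and $V=\mathcal U$ we have $\ell_V=-\ell_\perp/\nu$, so Proposition 2 contains Eq. (5). When $\ell_\perp=0$, it improves the gap $O(\delta^2)$ of Anonymous (2026) to $O(\delta^{5/2})$ under the same smoothness.

The domains are also minimal for the constrained problem. Suppose $M$ has full column rank and $V$ contains $\mathcal U_j$ but not $\mathcal U_{j+1}$, where $1\le j<k$. Choose $w$ with positive entries and $P_V^\perp X_{j+1}(w)\ne0$. The budget $\bar c_i=h_i^\top Mw/\|Mw\|$ is regular, with $u_0=-Mw/\|Mw\|$ and $(1,\lambda)$ proportional to $w$. By Eq. (13), its gap has exact order $r^{2j+1}$.

For a single budget, all orders can be reached without higher derivatives by updating the domain.

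**Corollary 2 (Gradient-refreshed domains).** *Assume Eq. (2), (S) and (B). Let $V_1=\mathcal U$ and $V_{j+1}=\mathcal U+\operatorname{range}J(x_{V_j})$, so that $\dim V_j\le2(m+1)$. There are $C,r_0>0$ such that $\Gamma(V_j,r)\le r(Cr^2)^j$ for all $j\ge1$ and $r\le r_0$.*

### 3.3 Optimal dimension at a given radius

Proposition 1 concerns one subspace used at all small radii. An algorithm knows its radius and may exploit it. We now allow $V$ to depend arbitrarily on $F$ and $r$, while still requiring it to preserve all trade-offs.

Call $F$ *$L$-analytic* if it extends holomorphically to a neighborhood of the closed complex ball of radius $1/L$ and Eq. (2) holds on that ball. Every real-analytic $F$ has this property for some $L$. This includes likelihood-ratio surrogates of Gaussian policies with tanh networks. Multiplying $F$ by a scalar normalizes any nonzero $M$ to $\|M\|=1$. Put

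$$N_1=m+1,\qquad N_k=\binom{m+k}{m}+\binom{m+k-1}{m}\quad(k\ge2). \tag{15}$$

**Proposition 3 (Exact dimension thresholds).** *There are an absolute constant $C$ and a constant $\epsilon_m>0$, depending only on $m$, such that the following hold for every $k\ge1$.*

*(a) Let $F$ be $L$-analytic, with $\|M\|=1$ and $CLr\le\sigma^2$. Some subspace $V$ with $\dim V\le N_k$ satisfies*

$$E(V,r)\le\frac r\sigma\Big(\frac{CLr}{\sigma}\Big)^{2k}. \tag{16}$$

*(b) For every $L>0$ and $p\ge N_{k+1}$, there is a quadratic $L$-analytic $F$ with $M^\top M=I$ such that, whenever $Lr\le\epsilon_m$ and $\dim V<N_{k+1}$,*

$$E(V,r)\ge r(\epsilon_mLr)^{2k}. \tag{17}$$

*For each such $V$ and $r$, some regular budget also has $\Gamma(V,r)\ge r(\epsilon_mLr)^{2k}$.*

For $N_k\le n<N_{k+1}$, the best $n$-dimensional domain therefore has worst-case error $\Theta(\delta^{k+1/2})$. Adding directions changes the exponent only at the thresholds $N_k$.

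Since the constants do not depend on $k$, the result also applies at a fixed radius. Take $\|M\|=\sigma=1$ and $Lr$ below a sufficiently small constant depending on $m$. As $\tau\downarrow0$, the worst-case dimension needed for $E\le\tau r$ is

$$\Theta_m\bigg(\Big(\frac{\log(1/\tau)}{\log(1/(Lr))}\Big)^{m}\bigg). \tag{18}$$

## 4 EXAMPLES

We use closed-form examples to address two questions. **Q1 (size):** how large are the domains for few constraints? **Q2 (assumptions):** what fails without the hypotheses?

### 4.1 One and two constraints

Let $m=1$, $v_g=H^{-1}g$ and $v_b=H^{-1}b$. Let $G_R$ and $G_C$ be the surrogate Hessians in the original coordinates. Reading off the coefficients of $X_2$ gives

$$H^{-1/2}\mathcal U_2=\operatorname{span}\big\{v_g,\ v_b,\ H^{-1}G_Rv_g,\ H^{-1}G_Cv_b,\ H^{-1}(G_Rv_b+G_Cv_g)\big\}.$$

The two mixed products enter only through their sum. Projecting both Hessians onto $\mathcal S_1$, as the optimizer of Anonymous (2026) does, already supplies the required Hessian–vector products. Three further Fisher solves give a domain with gap $O(\delta^{5/2})$.

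This rate refers to optimizing $F$ itself in the domain. Replacing $F$ by a quadratic model introduces a separate modeling error.

Table 1: Necessary and sufficient worst-case dimensions.

| Error | $\delta^{3/2}$ | $\delta^{5/2}$ | $\delta^{7/2}$ | $\delta^{9/2}$ |
|---|---|---|---|---|
| $m=1$, one domain for all radii ($D_k$) | 2 | 5 | 9 | 14 |
| $m=1$, known radius ($N_k$) | 2 | 5 | 7 | 9 |
| $m=2$, one domain for all radii ($D_k$) | 3 | 9 | 19 | 34 |
| $m=2$, known radius ($N_k$) | 3 | 9 | 16 | 25 |

### 4.2 Failure without the hypotheses

**A trust region that does not bind.** Take $F_0=-x_1-x_2^2/2$, $F_1=x_1$ and $\bar c_1=0$. Condition (S) holds, (B) fails, and $\sigma=0$. Since $X(y)=(y_0-y_1,0)$, every $\mathcal U_k$ is the first coordinate axis. The restricted optimum is $0$, whereas the point $(0,r)$ attains $-\delta$. Both $\Gamma(\mathcal U_k,r)$ and $E(\mathcal U_k,r)$ have order $\delta$ for every $k$.

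**No strictly feasible tangent step.** Take $F_0=-x_1$, $F_1=-x_2-x_2x_3$ and $\bar c_1=1$. Now (B) holds and (S) fails. The only feasible point of $\mathcal U$ is $(0,r,0)$. In the full space, the choice $x_3=r^2$ and $x_2=r/(1+r^2)$ leaves room for $x_1=r^2+O(r^4)$. Hence $\Gamma(\mathcal U,r)$ is at least of order $\delta$.

## 5 CONCLUSION

The natural-gradient span is the first member of a sequence of minimal decision domains. Each further member gains a factor of $\delta$ in accuracy, both for the whole set of trade-offs and for the update with exact constraints. At a known radius, $N_k$ directions are sufficient and, in the worst case, necessary for error $O(\delta^{k+1/2})$.

These results concern one surrogate problem in a sufficiently small Fisher ball. The constants in Proposition 3 are not optimized, and we make no claim about sampling error or training performance.

## A GEOMETRIC DERIVATIONS

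### A.1 Score error as a squared distance

Let $\Phi_y(x)=\frac12\|x\|^2+y^\top F(x)$. By Eq. (2), for $x,x'\in B_\varrho$,

$$\frac{1-L\|y\|}{2}\|x'-x\|^2\le\Phi_y(x')-\Phi_y(x)-\nabla\Phi_y(x)^\top(x'-x)\le\frac{1+L\|y\|}{2}\|x'-x\|^2. \tag{A.1}$$

In particular, $X(y)$ minimizes $\Phi_y$ on $B_\varrho$ for small $y$.

Assume $\kappa=Lr/\sigma\le1/5$ and put $\theta=\kappa/(1-\kappa)\le1/4$. For a unit vector $w\in K$, let $x_w$ minimize $w^\top F$ on $B_r$. Since $\|J(x_w)w\|\ge\sigma-Lr>0$, the first-order conditions give

$$\|x_w\|=r,\qquad x_w=-t_wJ(x_w)w,\qquad t_w=\frac{r}{\|J(x_w)w\|},\qquad Lt_w\le\theta. \tag{A.2}$$

Thus $\nabla\Phi_{t_ww}(x_w)=0$, and $x_w=X(t_ww)$ whenever the latter is defined. For every $v\in B_r$,

$$w^\top\big(F(v)-F(x_w)\big)\ge\frac{\Phi_{t_ww}(v)-\Phi_{t_ww}(x_w)}{t_w}\ge\frac{1-\theta}{2t_w}\|v-x_w\|^2. \tag{A.3}$$

The first inequality is an equality if $\|v\|=r$.

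**Lemma 1.** *For any subspace $V$, put $d_w=\|P_V^\perp x_w\|$, $W=\sup_w d_w^2/(2t_w)$ and $\eta=\sup_wd_w/r$, with suprema over unit $w\in K$. Then $E(V,r)\ge(1-\theta)W$. If $\eta\le1/2$, then also $E(V,r)\le(1+\theta)(1+\eta^2)W$.*

*Proof.* The lower bound follows from Eq. (A.3) and $\|\Pi_Kz\|\ge w^\top z$.

For the upper bound, fix $x\in B_r$. Let $v$ attain the inner minimum in Eq. (9), with value $e$. We may assume $e>0$. The unit vector $w=\Pi_K(F(v)-F(x))/e$ lies in $K$ and satisfies $w^\top(F(v)-F(x))=e$.

The gradient of $\frac12\|\Pi_Kz\|^2$ is $\Pi_Kz$, so optimality of $v$ gives

$$P_VJ(v)w+\beta v=0,\qquad\beta\ge0,\qquad\beta(\|v\|-r)=0.$$

By Eqs. (2) and (A.2),

$$\|P_VJ(v)w\|\ge\frac{\|P_Vx_w\|}{t_w}-2Lr\ge(2\sqrt3-2)Lr>Lr.$$

Hence $\|v\|=r$ and $\beta>L$. The function $\Phi_{w/\beta}$ is therefore convex, and $v$ minimizes it on $V\cap B_r$. It follows that $v$ minimizes $w^\top F$ on the sphere of radius $r$ in $V$.

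The point $v'=rP_Vx_w/\|P_Vx_w\|$ lies on that sphere, and

$$\|v'-x_w\|^2=d_w^2+\Big(r-\sqrt{r^2-d_w^2}\Big)^2\le(1+\eta^2)d_w^2.$$

The equality case of Eq. (A.3) and the upper bound in Eq. (A.1) now give

$$e\le w^\top\big(F(v')-F(x_w)\big)\le\frac{1+\theta}{2t_w}(1+\eta^2)d_w^2.\qquad\square$$

### A.2 Minimal domains

*Proof of Proposition 1.* Uniformly over unit $w\in K$, Eq. (A.2) gives $t_w=r/\|Mw\|+O(r^2)$. Under (a), Eq. (7) gives

$$P_V^\perp x_w=t_w^{k+1}P_V^\perp X_{k+1}(w)+O(r^{k+2}).$$

Both $\theta$ and $\eta$ are $O(r)$, so Lemma 1 yields Eq. (10) and hence (b). Clearly (b) implies (c).

Suppose (a) fails, and let $j\le k$ be the least index with $P_V^\perp X_j\not\equiv0$. Since $K$ has nonempty interior, this polynomial is nonzero at some unit $w\in K$. Then $d_w$ has exact order $r^j$. By Lemma 1, $E(V,r)$ is at least a positive multiple of $r^{2j-1}$ for small $r$, so (c) fails.

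There are $D_k$ monomials of degrees $1,\dots,k$ in $q$ variables, which gives the dimension bound. To attain it, identify $\mathbb R^{D_k}$ with the polynomials in $\xi\in\mathbb R^q$ of degree at most $k$ and without constant term. Use the $L^2$ inner product of the unit ball. Let $My=y^\top\xi$, and let $\widetilde G_y$ be multiplication by $y^\top\xi$ followed by orthogonal projection onto this space.

These operators are symmetric, so they define a quadratic $F$. For $j\le k$ we have $X_j(y)=(-y^\top\xi)^j$, and the coefficients of these polynomials span the space. For $p>D_k$, add unused coordinates. Some $D_k\times D_k$ minor of the coefficient matrix is thus a nonzero polynomial in the gradients and Hessians. It vanishes only on a null set. $\square$

*Proof of Corollary 1.* By Eq. (A.2), $P_{\mathcal U}^\perp x_w=-t_wP_{\mathcal U}^\perp(J(x_w)-M)w$. For quadratic $F$, iterating Eq. (A.2) gives

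$$x_w=\sum_{j=1}^kX_j(t_ww)+(-t_w\widetilde G_w)^kx_w.$$

In both cases $d_w\le r(Lt_w)^k$. Hence $\eta\le1/4$ and $W\le\frac12Lr^2\theta^{2k-1}=\frac12(1-\kappa)\sigma r\theta^{2k}$. Apply Lemma 1 and use $(1+\theta)(1-\kappa)=1$. $\square$

### A.3 Proof of the constrained leakage expansion

*Proof of Proposition 2.* Steps 1–3 use only Eq. (2), (S), (B) and $V\supseteq\mathcal U$. Their constants are uniform in $V$, and they include $V=\mathbb R^p$. Write $x=ru$ and $g_i(u)=\bar c_i+F_i(ru)/r$. Uniformly on the unit ball,

$$g_i(u)=\bar c_i+h_i^\top u+O(r),\qquad P_VJ(ru)=M+O(r).$$

**Step 1: bounded multipliers.** After projection we may assume $\bar u\in\mathcal U$. This point is feasible for small $r$, so a global minimizer $x_V=ru$ exists. The Fritz John conditions give $(w,\nu)\ge0$, not all zero, with complementary slackness and $P_VJ(ru)w+\nu u=0$.

Take the inner product with $\bar u-u$. If $i\ge1$ and $w_i>0$, the coefficient of $w_i$ is $\bar c_i+h_i^\top\bar u+O(r)$. If $\nu>0$, the coefficient of $\nu$ is at most $\|\bar u\|-1$. These coefficients are negative and bounded away from zero, so $\nu+\sum_{i\ge1}w_i=O(w_0)$. We may therefore normalize $w=(1,\lambda)$, and $\mu=(\lambda,\nu)$ is bounded.

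**Step 2: distance to the tangent multipliers.** Every limit of $(u,\mu)$ as $r\downarrow0$, even with $V$ varying, is a KKT pair of Eq. (4). For small $r$, it follows that $\nu$ is bounded away from zero, $\|u\|=1$, and $\lambda_i=0$ for $i\notin I$.

Hoffman's bound states that the distance to the nonempty solution set of a fixed system of linear equations and inequalities is at most a constant times its violation (Hoffman, 1952). Apply it to

$$\Lambda=\Big\{\mu\ge0:\ \lambda_i=0\ (i\notin I),\ \ a+\sum_i\lambda_ih_i+\nu u_0=0\Big\}.$$

It gives $\mu^0\in\Lambda$ with $\|\mu-\mu^0\|=O(r+\|u-u_0\|)$. Subtracting the two stationarity equations yields

$$\sum_i(\lambda_i-\lambda_i^0)h_i+\nu u-\nu^0u_0=O(r).$$

Take the inner product with $u-u_0$. Since $u$ and $u_0$ have unit norm,

$$(\nu u-\nu^0u_0)^\top(u-u_0)=\tfrac12(\nu+\nu^0)\|u-u_0\|^2.$$

With $g_i^0=\bar c_i+h_i^\top u_0$, we have $h_i^\top(u-u_0)=g_i(u)-g_i^0+O(r)$. Complementary slackness gives

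$$(\lambda_i-\lambda_i^0)(g_i(u)-g_i^0)=-\lambda_ig_i^0-\lambda_i^0g_i(u)\ge0. \tag{A.4}$$

Therefore $\|u-u_0\|^2=O(r\|u-u_0\|+r^2)$. We conclude that

$$\|u-u_0\|+\operatorname{dist}(\mu,\Lambda)=O(r). \tag{A.5}$$

**Step 3: a two-sided bound on the gap.** Denote the multipliers on $V$ by $\mu_V=(\lambda_V,\nu_V)$, and put $y_V=r(1,\lambda_V)/\nu_V=O(r)$. Use the subscript $F$ for the full space. Stationarity reads $P_V\nabla\Phi_{y_V}(x_V)=0$. Thus $x_V$ uniquely minimizes $\Phi_{y_V}$ on $V\cap B_\varrho$, and $x_F=X(y_F)$.

For every $x'$ that is feasible in the full space, complementary slackness gives

$$F_0(x')-F_0(x_V)\ge\frac{\nu_V}{r}\big[\Phi_{y_V}(x')-\Phi_{y_V}(x_V)\big]. \tag{A.6}$$

Taking $x'\in V$ proves uniqueness. The same argument applies to the local KKT branches in Eq. (5) and identifies them with the global minimizers.

Apply Eq. (A.6) for the full space with $x'=x_V$. By Eq. (A.1),

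$$\Gamma\ge\frac{\nu_F(1-L\|y_F\|)}{2r}\|x_V-x_F\|^2\ge\frac{\nu_F(1-L\|y_F\|)}{2r}\|P_V^\perp X(y_F)\|^2. \tag{A.7}$$

Next apply it for $V$ with $x'=x_F$:

$$\begin{aligned}\Gamma&\le\frac{\nu_V}{r}\big[\Phi_{y_V}(x_V)-\Phi_{y_V}(x_F)\big]\\&\le\frac{\nu_V}{r}\big[\Phi_{y_V}(P_VX(y_V))-\Phi_{y_V}(X(y_V))\big]\le\frac{\nu_V(1+L\|y_V\|)}{2r}\|P_V^\perp X(y_V)\|^2.\end{aligned} \tag{A.8}$$

**Step 4: expansion.** Now let $V\supseteq\mathcal U_k$. For each $y\in\{y_F,y_V\}$, Eqs. (7) and (A.5) give

$$P_V^\perp X(y)=r^{k+1}\ell_V(\mu^0)+O(r^{k+2}),$$

where $\mu^0\in\Lambda$ is within $O(r)$ of the corresponding multiplier. Substitution in Eqs. (A.7) and (A.8) proves Eq. (13). It also gives $\Gamma=O(r^{2k+3})$ when $\ell_V$ vanishes on $\Lambda$. The first inequality in Eq. (A.7) then gives $\|x_F-x_V\|=O(r^{k+1})$.

**Step 5: the direction under LICQ.** Let $u_F=x_F/r$, $u_V=x_V/r$, $\Delta=u_F-u_V$ and $e=\|\Delta\|=O(r^k)$. Put $n_i=P_V\nabla F_i(x_V)=h_i+O(r)$. Project the full stationarity equation onto $V$ and subtract the restricted one. Since $J(x_F)-J(x_V)=O(re)$,

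$$\nu_FP_V\Delta+\sum_{i\in I}(\lambda_{F,i}-\lambda_{V,i})n_i+(\nu_F-\nu_V)u_V=O(re). \tag{A.9}$$

By LICQ, $\|\mu_F-\mu_V\|=O(\|P_V\Delta\|+re)$. We also have

$$n_i^\top P_V\Delta=n_i^\top\Delta=g_i(u_F)-g_i(u_V)+O(re),\qquad u_V^\top P_V\Delta=-\tfrac12e^2=O(re).$$

As in Eq. (A.4), $(\lambda_{F,i}-\lambda_{V,i})(g_i(u_F)-g_i(u_V))\ge0$. The inner product of Eq. (A.9) with $P_V\Delta$ therefore gives

$$\|P_V\Delta\|^2=O\big(re(\|P_V\Delta\|+re)\big).$$

Hence $P_V\Delta=O(re)=O(r^{k+1})$, and $x_F-x_V=P_V^\perp X(y_F)+O(r^{k+2})$. Step 4 now gives Eq. (14). $\square$

*Proof of Corollary 2.* Write $x^{(0)}=0$, $x^{(j)}=x_{V_j}$ and $\Gamma_j=\Gamma(V_j,r)$. All constants below are independent of $j$. For $y=y_{V_j}$, stationarity and $\operatorname{range}J(x^{(j-1)})\subseteq V_j$ give

$$\nabla\Phi_y(x^{(j)})=P_{V_j}^\perp\big(J(x^{(j)})-J(x^{(j-1)})\big)y.$$

By Eq. (A.1), $\Phi_y(x^{(j)})-\Phi_y(x_F)\le\|\nabla\Phi_y(x^{(j)})\|^2/(2-2L\|y\|)$. The first line of Eq. (A.8) then yields $\Gamma_j=O(r\|x^{(j)}-x^{(j-1)}\|^2)$.

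In particular, $\Gamma_1=O(r^3)$. For $j\ge2$, Eq. (A.7) gives $\|x^{(j)}-x^{(j-1)}\|^2=O(r(\Gamma_j+\Gamma_{j-1}))$. For small $r$, these bounds imply $\Gamma_j\le Cr^2\Gamma_{j-1}$. $\square$

### A.4 Construction at a given radius

*Proof of Proposition 3(a).* Take $C=120{,}000$ and $\varrho=1/L$. Since $\sigma\le1$, we have $Lr\le\kappa\le\sigma/C$. The case $k=1$ follows from Corollary 1.

For $k\ge2$, we use the equation $\|X(y)\|^2=r^2$ to remove all powers above the first of one coordinate of $y$. This is a quantitative form of Weierstrass division.

**Complex extension.** For $y\in\mathbb C^q$ with $\|y\|\le1/(2L)$, the map $x\mapsto-J(x)y$ is a $\frac12$-contraction of the complex ball of radius $1/L$. Its iterates converge uniformly, so $X$ is holomorphic for $\|y\|<1/(2L)$. From Eq. (6),

$$\|X(y)\|\le2\|y\|,\qquad\|X(y)+My\|\le2L\|y\|^2.$$

Define the holomorphic function $\Psi(y)=X(y)^\top X(y)-r^2$, with no complex conjugation. Then $|\Psi(y)+r^2-y^\top M^\top My|\le6L\|y\|^3$.

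Choose real orthonormal coordinates $y=(s,y')$ whose first axis is a top right singular vector of $M$. In these coordinates $y^\top M^\top My=s^2+Q(y')$, with $|Q(y')|\le\|y'\|^2$. Put $R=1/(60L)$, so that $r\le R/4$. For $|s|\le R$ and $\|y'\|\le R/4$,

$$|\Psi(s,y')-s^2|\le\frac{R^2}{16}+\frac{R^2}{16}+6L\Big(\frac{17}{16}\Big)^{3/2}R^3<\frac{R^2}{4}.$$

By Rouché's theorem, $\Psi(\cdot,y')$ has exactly two zeros $s_1,s_2$ in $|s|<R$, counted with multiplicity. The same inequality places both in $|s|<R/2$. By the argument principle, their sum and product are holomorphic in $y'$.

**Interpolation.** Define

$$Y(s,y')=\frac1{2\pi i}\oint_{|\zeta|=R}X(\zeta,y')\,\frac{\zeta+s-s_1-s_2}{(\zeta-s_1)(\zeta-s_2)}\,d\zeta.$$

This function is holomorphic on $\|y\|<R/4$ and affine in $s$. By Cauchy's formula, it equals $X$ wherever $\Psi=0$ in that ball. It is bounded there by

$$\|Y\|\le R\cdot2.1R\cdot\frac{9R/4}{R^2/4}\le20R.$$

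Cauchy's estimate on complex lines bounds its homogeneous term of degree $j$ by $20R(240L\|y\|)^j$.

**Truncation.** Since $Y$ is affine in $s$, its Taylor polynomial of degree $k$ has at most $\binom{m+k}{m}+\binom{m+k-1}{m}=N_k$ nonzero coefficients. Let $V$ be the span of their real parts.

At the real point $y=t_ww$, we have $\Psi(y)=0$ and $240Lt_w\le300\kappa\le1/2$. Hence $x_w=Y(y)$. Taking real parts and summing the tail gives

$$d_w\le40R(240Lt_w)^{k+1}\le160\,t_w(300\kappa)^k.$$

Since $t_w\le5r/(4\sigma)$, we obtain $\eta\le60{,}000\,\kappa/\sigma\le1/2$ and $W\le16{,}000\,(r/\sigma)(300\kappa)^{2k}$. Lemma 1 gives

$$E(V,r)\le25{,}000\,\frac r\sigma(300\kappa)^{2k}\le\frac r\sigma(C\kappa)^{2k}.\qquad\square$$

### A.5 Lower bound for arbitrary subspaces

*Proof of Proposition 3(b).* Put $n=k+1$. Give the sphere $\mathbb S^m\subset\mathbb R^q$ its uniform probability measure. Let $\mathcal P\subset L^2(\mathbb S^m)$ consist of the restrictions of real polynomials of degree at most $n$. We use the following standard facts about spherical harmonics (Dai & Xu, 2013).

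First, $\mathcal P=\mathcal H_0\oplus\dots\oplus\mathcal H_n$ orthogonally, where $\mathcal H_j$ is the space of harmonics of degree $j$. Its dimension is $N_n$.

Second, let $\phi_j$ be the orthonormal polynomials, with positive leading coefficients, for the distribution of $w^\top\xi$, where $w$ is a unit vector and $\xi\in\mathbb S^m$ is uniform. The function $Z_{j,w}(\xi)=\phi_j(w^\top\xi)$ is a unit vector of $\mathcal H_j$. If $f_j$ denotes the $\mathcal H_j$-component of $f$, then

$$\langle f,Z_{j,w}\rangle=\frac{f_j(w)}{\sqrt{\dim\mathcal H_j}}. \tag{A.10}$$

Third, $\phi_1(s)=\sqrt q\,s$ and $s\phi_j=\alpha_j\phi_{j+1}+\alpha_{j-1}\phi_{j-1}$, with the last term absent for $j=0$. Here $\alpha_j>0$ and $\alpha_j\to1/2$. Thus $\alpha=\inf_j\alpha_j\in(0,1/2]$ depends only on $m$.

**The instance.** Identify $\mathcal P$ isometrically with the first $N_n$ coordinates of $\mathbb R^p$. Let $F$ ignore the other coordinates, and for $f\in\mathcal P$ set

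$$F_i(f)=-\sqrt q\,\langle\xi_i,f\rangle-\frac L2\langle\xi_if,f\rangle,\qquad i=0,\dots,m.$$

For unit $w$ we have $Mw=-Z_{1,w}$. Hence $M^\top M=I$, and $\sigma=1$ for both cones. Also $\widetilde G_y=-LT_y$, where $T_y$ is multiplication by $y^\top\xi$ followed by projection onto $\mathcal P$. Since $\|T_y\|\le\|y\|$ for complex $y$, the map $F$ is $L$-analytic.

Assume $Lr\le1/5$, and define $x_w$ for all unit $w\in\mathbb R^q$. For $0\le Lt\le1/4$, the Neumann series and the recurrence give

$$X(tw)=t\sum_{i\ge0}(Lt)^iT_w^iZ_{1,w}=\sum_{j=0}^n\beta_j(t)Z_{j,w}.$$

Each $\beta_j$ is independent of $w$ and is a power series with nonnegative coefficients. Keeping only the term $i=|j-1|$ gives

$$\beta_j(t)\ge t(\alpha Lt)^{|j-1|}\ge t(\alpha Lt)^k\qquad(0\le j\le n).$$

The norm $\|X(tw)\|$ is independent of $w$ and strictly increasing in $t$. All $t_w$ therefore have a common value $t$, and Eq. (A.2) gives $5r/6\le t\le5r/4$.

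**A missed direction.** If $\dim V<N_n$, choose a unit vector $f\in\mathcal P\cap V^\perp$. By Eq. (A.10),

$$\psi(w):=\langle f,x_w\rangle=\sum_{j=0}^n\frac{\beta_j(t)}{\sqrt{\dim\mathcal H_j}}f_j(w).$$

Thus $\psi\in\mathcal P$ and $d_w\ge|\psi(w)|$. Orthogonality gives

$$\max_{\mathbb S^m}|\psi|\ge\|\psi\|_{L^2}\ge t(\alpha Lt)^k/\sqrt{N_n}. \tag{A.11}$$

**Positive weights.** Let $\mathcal C$ be the cap of angular radius $\omega=1/(2\sqrt q)$ about $(1,\dots,1)/\sqrt q$. Every coordinate of every point of $\mathcal C$ is at least $\omega$. On a great circle through the center, $\psi$ is a trigonometric polynomial of degree at most $n$. Its modulus there equals that of a complex polynomial of degree at most $2n$ on the unit circle.

Interpolate this polynomial at $2n+1$ equally spaced points of the arc $[-\omega,\omega]$. Nodes $i$ and $j$ are at distance at least $2\omega|i-j|/(\pi n)$. On the unit circle, the moduli of the Lagrange basis polynomials therefore sum to at most

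$$\Big(\frac{\pi n}{\omega}\Big)^{2n}\sum_{i=0}^{2n}\frac1{i!\,(2n-i)!}=\frac{(2\pi n/\omega)^{2n}}{(2n)!}\le\Big(\frac{\mathrm e\pi}{\omega}\Big)^{2n}.$$

These great circles cover the sphere, so $\max_{\mathcal C}|\psi|\ge(\omega/(\mathrm e\pi))^{2n}\max_{\mathbb S^m}|\psi|$. Combine this with Eq. (A.11), $n\le2k$ and $N_n\le2^{m+k+2}$. For some $w\in\mathcal C$ we obtain $d_w\ge r(\epsilon'Lr)^k$, where $\epsilon'>0$ depends only on $m$.

By Eq. (A.3), for sufficiently small $\epsilon_m$,

$$w^\top\big(F(v)-F(x_w)\big)\ge\frac{3d_w^2}{10r}\ge r(\epsilon_mLr)^{2k}\qquad(v\in V\cap B_r). \tag{A.12}$$

Since $w$ has positive entries, this proves Eq. (17) for both cones.

**A regular budget.** Set $\bar c_i=-F_i(x_w)/r$. Then $x_w$ is feasible, and every feasible $v\in V$ has $F_i(v)\le F_i(x_w)$ for $i\ge1$. As $0<w_0\le1$, Eq. (A.12) gives the bound on $\Gamma$.

Equations (2) and (A.2) give $\bar c_i=w_i+O(Lr)$ with an absolute constant. After decreasing $\epsilon_m$, we have $\bar c_i>0$ for all $i$ and $\|\bar c\|<1$. Put $\rho=\sqrt{1-\|\bar c\|^2}$. The tangent solution is $u_0=-M(\rho,\bar c)$, with multipliers $\lambda=\bar c/\rho$ and $\nu=1/\rho$. These are positive, and LICQ holds because $\rho>0$. The budget is therefore regular. $\square$

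## B RELATED WORK

**Reduced domains in constrained policy optimization.** The natural-gradient span appears in the KKT solution of CPO (Achiam et al., 2017). LOCU orthogonalizes it to stabilize the linearized problem with many constraints (Lim & Yoo, 2026). The closest work is Anonymous (2026), from which we take the setting, the residual scaling and the idea of a smallest score-preserving subspace. That paper also tests enrichment by one leakage direction and by KKT residuals numerically. We prove rates and minimality at every order.

**Krylov methods for trust regions.** Lanczos methods solve a quadratic trust-region problem in growing subspaces (Gould et al., 1999), and Carmon & Duchi (2018) prove sharp rates for them. Song & Yang (2019) give a block method with error bounds for the problem with two ellipsoidal constraints. These results concern the solution of one quadratic problem. Propositions 1 and 3 concern nonlinear scores and all their trade-offs at once. Our hard instance adapts the classical use of orthogonal polynomials in Krylov lower bounds to a rotation-invariant family of Hessians.

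**Reduced bases and widths.** Spanning a subspace by Taylor coefficients of a solution map is a classical reduced-basis idea (Porsching, 1985). The quadratic relation between distance and objective error is familiar from the Ritz method. For linear equations with $d$ affine parameters, Bachmayr & Cohen (2015) use the coefficient recursion and count that appear in our quadratic case. They obtain upper bounds $\exp(-cn^{1/d})$ on $n$-widths, and save one parameter when the operators satisfy a linear relation. Our reduction uses the nonlinear trust-region equation, and Proposition 3(b) shows that the resulting dimension cannot be lowered even by one.

**Small-ball convexity and sensitivity.** Lemma 1 uses the convexity of the Lagrangian on small balls, a phenomenon closely tied to the convexity principle of Polyak (2001). Equation (A.5) is an instance of classical stability theory with nonunique multipliers (Robinson, 1982; Bonnans & Shapiro, 2000). We proved it directly to obtain uniformity in the subspace. Corollary 2 is related to the linear convergence of conditional gradient methods on strongly convex sets (Levitin & Polyak, 1966).
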